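# Anchored Banker: The Price of Scale-Freeness in Delayed Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of not knowing the sizes of the losses when feedback is delayed. An agent who is told every delay and the scale of every loss has minimax regret of order $\Phi$, an explicit function of the two sequences. Without delays, scale-free algorithms match this benchmark up to a constant. We show that with delays they cannot. For *every* delay sequence, the best possible factor is $\Theta(\sqrt{\log 2r})$, where the *rank* $r$ is the number of levels in the largest complete binary tree of nested waiting intervals. This factor is constant if feedback arrives in order, and its worst case is $\Theta(\sqrt{\log\log d_{\max}})$. The characterization holds for online linear optimization on the Euclidean ball, and for $K$-armed bandits with non-negative losses and fixed $K$. The lower bound holds even if the delays are known. The upper bound is attained by `Anchored-Banker`, a new framework that knows neither the delays nor the scales. Its guarantees can be polynomially smaller than the existing total-delay, skipping and gradient-norm bounds.

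## 1 Introduction

In adversarial online learning, an agent repeatedly chooses an action and is compared with the best fixed action in hindsight. The right step size depends on two things that are rarely known in advance: how large the losses are, and how long their feedback takes to arrive.

The first difficulty is well understood when feedback is immediate. If the loss of round $t$ has norm $c_t$, *scale-free* algorithms achieve regret $\mathcal O(\sqrt{\sum_t c_t^2})$ with no information about the $c_t$'s (Orabona and Pál, 2018). Knowing all of them beforehand would save only a constant factor.

Huang, Dai and Huang (2023) studied the two difficulties together, and observed that they interact in the analysis: a large loss that arrives late misleads the agent about the scale for a long time. Their framework, `Banker-OMD`, lends each round an amount of regularization, which is repaid when that round's feedback arrives. The amounts need not be monotone. As we show in Section 3, the right amounts make `Banker-OMD` optimal on the ball, up to a constant, for every sequence of delays and scales. However, each amount depends on the scale of a loss that has not yet been seen. This raises the following question:

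***Under delayed feedback, can a scale-free agent still do as well as one who knows every scale in advance? If not, which delay sequences make it pay, and how much?***

We answer this question, up to constant factors, for every delay sequence.

### 1.1 Our Contribution

Let $I_t$ be the interval of rounds during which round $t$ waits for its feedback. The known-scale benchmark is $\Phi=\max_p\sum_t c_t\sqrt{p(I_t)}$, where $p$ ranges over distributions on rounds. We prove that the best achievable ratio of regret to $\Phi$ is $\Theta(\sqrt{\log 2r})$, where $r$ is the rank of the delay sequence (Theorem 2.4). Thus long delays alone never make scale-freeness costly. The cost comes from feedback overtaking other feedback at many nested time scales.

For the upper bound we develop `Anchored-Banker` (Section 4). It keeps part of its regularization at polylogarithmically many past actions, and keeps more there when the iterate moves away quickly. This controls the movement of the iterate over all waiting intervals at once, before it is known which of them carry large losses. With $\Phi_+\le\sqrt{\log 2r}\,\Phi$ defined in Section 2, its regret is

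- $\mathcal O(\Phi_+)$ for online linear optimization on the ball (Section 5);
- $\mathcal O\big(\sqrt{K\sum_t c_t^2}+\sqrt{\log K}\,\Phi_+\big)$ for multi-armed bandits (MABs) with non-negative losses (Section 6).

On a simple instance (Remark 6.3), these bounds are of order $\sqrt T$ while the previous ones are of order $T^{2/3}$.

For the lower bound (Section 7), the adversary runs a random walk on the fast rounds. It places a large loss on a slow round only if the walk was unusually one-sided while that round was waiting.

### 1.2 Related Work

For known delays and equal scales, the closest work is by Gatmiry and Schneider (2024). They characterize the full-information minimax regret by a convex program for every transitive feedback pattern, which includes every delay sequence. Our benchmark is a weighted form of their quantity, and the lower bound in Proposition 3.1 adapts their Gaussian construction. They do not study unknown scales.

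For delayed MABs with losses in $[0,1]$, Zimmert and Seldin (2020) obtain regret $\mathcal O\big(\sqrt{KT}+\min_S(|S|+\sqrt{\sum_{t\notin S}d_t\log K})\big)$, where $S$ is a set of skipped rounds. Masoudian et al. (2022) show that this is tight for non-increasing delays. Ryabchenko et al. (2026) give analogous bounds for convex losses.

For delayed learning with varying scales, adaptive methods go back to McMahan and Streeter (2014). The gradient-norm bounds of Joulani et al. (2016) and Hsieh et al. (2022) have leading term $\sqrt\Lambda$, where $\Lambda$ sums $c_sc_t$ over pairs of overlapping rounds. We show that $\Phi\le\sqrt\Lambda$, sometimes by a polynomial margin. Qiao and Wu (2026) obtain optimal rates for convex losses under unknown batch sizes; batches have rank one. Scale-free MABs were studied without delays by Putta and Agrawal (2022) and Chen and Zhang (2023), and with delays by Huang et al. (2023).

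Our lower bound is inspired by a classical phenomenon. The square variation of an $m$-step random walk, maximized over partitions, has order $m\log\log m$ (Taylor, 1972; Lewko and Lewko, 2015). Our proof does not use this result.

## 2 Problem Setup: Delayed Scale-Free Learning

**Notations.** We write $[T]=\{1,\dots,T\}$ and $\triangle^{[T]}$ for the distributions on it. The $i$-th basis vector is $\mathbf 1_i$, and $\mu(I)=\sum_{u\in I}\mu_u$. The Bregman divergence of $\Psi$ is $D_\Psi$. The symbol $\log$ has base 2.

There are $T$ rounds, and $T$ is known. An oblivious adversary fixes losses $l_t$ and integer delays $d_t\ge0$. The feedback of round $t$ arrives, with its index, at the end of round $t+d_t$. Without loss of generality $t+d_t\le T$. Let $I_t=\{t,\dots,t+d_t\}$ and $D=\sum_td_t$. We study two problems.

- **Ball.** The agent plays $x_t$ in the Euclidean unit ball of $\mathbb R^n$ and suffers $\langle l_t,x_t\rangle$. The feedback is $l_t\in\mathbb R^n$. The *scale* of the round is $c_t=\|l_t\|_2$.
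- **MAB.** The agent pulls $A_t\in[K]$, where $K\ge2$. The loss and the feedback are $l_{t,A_t}$, where $l_t\in[0,\infty)^K$. The scale is $c_t=\|l_t\|_\infty$.

The regret $\mathfrak R_T$ is the agent's expected total loss minus that of the best fixed action. We write $L=\max_tc_t$.

**Definition 2.1 (Benchmark and price).** For a delay sequence $d$, let
$$\Phi=\Phi(c)=\max_{p\in\triangle^{[T]}}\sum_{t=1}^Tc_t\sqrt{p(I_t)},\qquad \Gamma(d)=\inf_{\text{algorithms}}\ \sup_{l\ne0}\ \frac{\mathfrak R_T}{\Phi(c)}.$$
The algorithm in the infimum may depend on $d$.

**Definition 2.2 (Rank).** The rank of round $t$ is
$$r_t=1+\max\big\{\min(r_s,r_{s'}):\ I_s,I_{s'}\subseteq I_t,\ I_s\cap I_{s'}=\emptyset\big\},\qquad\max\emptyset=0 .$$
We set $r(d)=\max_tr_t$ and $\Phi_+=\Phi\big((c_t\sqrt{\log 2r_t})_t\big)$.

Thus $r_t\ge m$ exactly when $I_t$ is the root of a complete binary tree of intervals with $m$ levels, in which siblings are disjoint and lie inside their parent. This is an analogue of the Horton–Strahler number of a tree. The agent can compute $r_t$ when the feedback of round $t$ arrives, since every interval inside $I_t$ has ended by then.

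**Lemma 2.3.** The function $\Phi$ is monotone and subadditive in $c$. Moreover:

1. $\Phi\ge\sum_{t:\,u\in I_t}c_t$ for every round $u$.
2. $\Phi^2\ge\sum_u\big(\sum_{t:\,t+d_t=u}c_t\big)^2\ge\sum_tc_t^2$.
3. $\Phi^2\le\Lambda\triangleq\sum_{(s,t):\,I_s\cap I_t\ne\emptyset}c_sc_t\le L^2(T+2D)$.

**Theorem 2.4 (Main Theorem).** For every delay sequence $d$,
$$\Gamma(d)=\Theta\Big(\sqrt{\log 2r(d)}\Big).$$
For the ball, the constants are absolute. For MABs, the lower constant is absolute and the upper one depends only on $K$. In each problem, a single algorithm that does not know $d$ attains the upper bound for all $d$.

The theorem follows from Theorems 5.1, 6.1 and 7.1.

**Corollary 2.5.** Consider the ball, or MABs with fixed $K$.

1. If feedback arrives in order, that is, $t+d_t$ is non-decreasing, then $\Gamma(d)=\Theta(1)$.
2. Over all horizons and all sequences with delays at most $d_{\max}\ge4$, the supremum of $\Gamma$ is $\Theta(\sqrt{\log\log d_{\max}})$.
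3. Over all horizons and all sequences with at most $m\ge2$ earlier rounds pending at any time, it is $\Theta(\sqrt{\log m})$.

All proofs are in the supplementary materials.

## 3 `Banker-OMD` with Known Scales

We first explain why $\Phi$ is the right benchmark. A mirror descent step from $x_t$ to $z_t$, with loss estimate $\tilde l_t$ and inverse step size $\sigma_t$, satisfies
$$\langle\tilde l_t,x_t-y\rangle\le\underbrace{\sigma_tD_\Psi(y,x_t)}_{\text{withdrawal}}-\underbrace{\sigma_tD_\Psi(y,z_t)}_{\text{saving}}+\ \text{cost}_t .$$
`Banker-OMD` forms $x_t$ by averaging $\sigma_t$ units of available savings, and invests at a default action $x_0$ when these run out. By Theorem 4.2 and Lemma 4.5 of Huang et al. (2023),
$$\sum_t\langle\tilde l_t,x_t-y\rangle\le D_\Psi(y,x_0)\max_u\sum_{t:\,u\in I_t}\sigma_t+\sum_t\text{cost}_t.\tag{1}$$
Since $\text{cost}_t$ has order $c_t^2/\sigma_t$, optimizing (1) over the $\sigma_t$'s leads to $\Phi$.

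**Proposition 3.1.** Suppose the agent knows $d$, and knows upper bounds $c_1,\dots,c_T$ on the scales. The minimax regret lies in $[\frac2\pi\Phi,\ \Phi]$ for the ball and in $[\frac1\pi\Phi,\ 3\sqrt K\,\Phi]$ for MABs.

The tuning is $\sigma_t=c_t/\sqrt{p(I_t)}$, where $p$ attains $\Phi$. A scale-free agent knows neither the numerator nor the denominator.

## 4 `Anchored-Banker` for Unknown Scales and Delays

### 4.1 Lookahead Regret and Drift

We use the standard decomposition
$$\langle l_t,x_t-y\rangle=\underbrace{\langle l_t,x_{t+d_t+1}-y\rangle}_{\text{lookahead regret}}+\underbrace{\langle l_t,x_t-x_{t+d_t+1}\rangle}_{\text{drift}} .$$
Suppose there were an increasing *clock* $\tau_u$ with $\|x_v-x_u\|^2\le q(\tau_v-\tau_u)$. Taking $p$ proportional to the clock increments, the total drift would be at most $\Phi\sqrt{q\,\tau_{T+1}}$, whatever the scales turn out to be. If the lookahead regret also contained a negative term $-B\tau_{T+1}$, the two would sum to $\mathcal O(q\Phi^2/B)$. We construct such a clock, with $q$ logarithmic in the rank.

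We use the following two geometries.

| | Ball | MAB |
|---|---|---|
| Domain $X$ and norm | unit ball, $\ell_2$ | $\triangle^{[K]}$, $\ell_1$ |
| $X^\circ$ | $X$ | points of $X$ with positive coordinates |
| $\Psi(x)$ | $64\lVert x\rVert_2^2$ | $576\sum_ix_i\ln x_i-\frac{4\ln K}{\sqrt K}\sum_i\sqrt{x_i}$ |
| $Q(x,a)$ | $\lVert x-a\rVert_2^2$ | $2\sum_i\frac{(x_i-a_i)^2}{x_i+a_i}$ |
| $C$ | $64$ | $580\ln K$ |

The MAB regularizer is the hybrid of Zimmert and Seldin (2020), with fixed weights.

**Lemma 4.1.** In both geometries $\max_X\Psi-\min_X\Psi\le C$. For $x,a\in X^\circ$, with derivatives taken in $x$,
$$Q(x,a)\ge\|x-a\|^2,\qquad32\,\nabla^2Q\preceq\nabla^2\Psi,\qquad32\,\nabla Q\nabla Q^\top\preceq Q\,\nabla^2\Psi .$$

### 4.2 Keeping Savings at Past Actions

An *anchor* $j$ consists of a round $a_j$ and an exponent $q_j\ge1$. The update at the end of round $u$ uses a finite set $\mathcal A_u$ of anchors, with $\mathcal A_0=\emptyset$. These sets are *valid* if, for all $u$,
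$$a_j=u\ \text{ for all }j\in\mathcal A_u\setminus\mathcal A_{u-1},\qquad\sum_{j\in\mathcal A_u}2^{-q_j}\le1 .\tag{2}$$
So anchors are created only at the current action, and their exponents obey Kraft's inequality.

For an anchor $j$ of age $\theta>0$, define
$$\rho_j(x,\theta)=\frac{Q(x,x_{a_j})}{q_j\theta},\qquad f_j(x,\theta)=\frac{\theta}{q_j}\,\rho_j(x,\theta)^{q_j+1}.$$
Fix a budget $B>0$. Start from $x_1=\arg\min_X\Psi$ and $\tau_1=0$. Let $h_u$ be the sum of the loss estimates received at the end of round $u$, and let $H_u=h_1+\dots+h_u$. With $\varepsilon_u=\frac1{u(u+1)}$ and ages $\theta_{u,j}=\tau_u+\varepsilon_u-\tau_{a_j}$, set
$$G_u(x)=\min_{s\ge0}\Big\{s+\sum_{j\in\mathcal A_u}f_j(x,\theta_{u,j}+s)\Big\},\tag{3}$$
$$x_{u+1}=\arg\min_{x\in X}\Big\{\frac{\langle H_u,x\rangle}B+\Psi(x)-G_u(x)\Big\},\qquad\tau_{u+1}=\tau_u+\varepsilon_u+s_u,\tag{4}$$
where $s_u$ attains the minimum in (3) at $x=x_{u+1}$. Although $G_u$ is subtracted, (4) is a strictly convex problem (Lemma C.1).

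On the ball, an interior solution of (4) satisfies
$$\Big(1-\sum_jw_j\Big)x_{u+1}+\sum_jw_jx_{a_j}=-\frac{H_u}{128B},\qquad w_j=\frac{q_j+1}{64q_j^2}\,\rho_j^{q_j}.$$
In the language of `Banker-OMD`, a fraction $w_j$ of the savings is kept at the past action $x_{a_j}$. This fraction is tiny unless the iterate has moved far from $x_{a_j}$ in little clock time.

**Theorem 4.2.** For valid anchor sets, arbitrary vectors $h_u$, every $v\ge1$ and every $y\in X$,
$$\sum_{u=1}^v\langle h_u,x_{u+1}-y\rangle\le BC-B\sum_{u=1}^v\Big(s_u+\tfrac12D_\Psi(x_{u+1},x_u)\Big).\tag{5}$$
Moreover, every $j\in\mathcal A_u$ satisfies
$$\|x_{u+1}-x_{a_j}\|^2\le q_j(\tau_{u+1}-\tau_{a_j}).\tag{6}$$

### 4.3 Choosing the Anchors by Rank

By (2), many anchors force large exponents. We show that $\mathcal O(r^2)$ anchors suffice for all rounds of rank $r$.

**Epochs.** For each integer $1\le r\le\log(T+1)$, split the rounds into consecutive *$r$-epochs*. An epoch that starts at $b$ ends at the first $e$ such that $[b,e]$ contains the interval of a round of rank $r$. The agent recognizes $e$ at the end of that round.

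**Grids.** At round $u$, take the current $r$-epoch, truncated at $u$, and the two preceding ones if they exist. Write any one of them as $[b,e]$, and let $E=\tau_e-\tau_b$.

- If $E=0$, its grid is $\{b\}$.
- Otherwise, let $w$ be the largest number in $\{2^i:i\in\mathbb Z\}$ with $w\le E/r^2$. Group the rounds $a\in[b,e]$ into *cells* according to $\lfloor(\tau_a-\tau_b)/w\rfloor$. The grid consists of the earliest round of each cell.

For each $r$ and each round $a$ in these grids, $\mathcal A_u$ contains an anchor labelled $(a,r)$, with round $a$ and exponent $4\log 2r$.

**Lemma 4.3 (Drift).** These anchor sets are valid. For every $v$ and any choice of $t'\in[t,t+d_t+1]$ for each round $t$,
$$\sum_{t:\,t+d_t\le v}c_t\|x_t-x_{t'}\|\le B+B\sum_{u=1}^vs_u+\frac{12\,\Phi_+^2}B .$$

The middle term is cancelled by the negative term in (5).

### 4.4 Formal Framework: Tuning the Budget

It remains to choose $B$. In the spirit of AdaHedge (de Rooij et al., 2014), we track the realized *deficit* $\Delta$ that (5) does not cover. We restart when it grows too large, and set the new budget from its realized value.

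Each application specifies three quantities that are observable when round $t$'s feedback arrives: the suffered loss $\lambda_t$, an estimate $\tilde l_t$, and a skipping charge $\kappa_t$.

> **Algorithm 1: `Anchored-Banker`**
>
> Start the first phase with $B=0$. Each phase starts with $\Delta=0$ and a fresh copy of Sections 4.2 and 4.3, numbering its own rounds from 1. While $B=0$, the iterate stays at $\arg\min_X\Psi$. In each round $u$:
>
> 1. Play $x_u$, or pull $A_u\sim x_u$.
> 2. For each arriving round $t$: if $B=0$ or $t$ was played in an earlier phase, *skip* it by setting $\tilde l_t=0$ and adding $\kappa_t$ to $\Delta$. Otherwise *keep* it and form $\tilde l_t$.
> 3. If $B>0$, let $h_u$ be the sum of these estimates. Compute $x_{u+1}$ and $s_u$ by (4), and add to $\Delta$ the amount
> $$\sum_{t\text{ kept at }u}\big(\lambda_t-\langle\tilde l_t,x_{u+1}\rangle\big)-B\Big(s_u+\tfrac12D_\Psi(x_{u+1},x_u)\Big).$$
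> 4. If $\Delta>2CB$, start a new phase in the next round with $B\leftarrow\Delta/C$.

**Lemma 4.4 (Tuning).** Fix a sample path on which $\kappa_t\le2c_t$ for skipped rounds, and $\lambda_t-\langle\tilde l_t,x\rangle\le2c_t$ for kept rounds and all $x\in X$. Suppose $V,M\ge0$ satisfy $\Delta\le B+V/B+M$ at the end of every round of every phase with $B>0$. Then, for all $y\in X$,
$$\sum_{t\text{ kept}}\big(\lambda_t-\langle\tilde l_t,y\rangle\big)+\sum_{t\text{ skipped}}\kappa_t\le12\big(\sqrt{CV}+M+\Phi\big).$$

## 5 Application I: Delayed Scale-Free Online Linear Optimization

On the ball, take $\lambda_t=\langle l_t,x_t\rangle$, $\tilde l_t=l_t$ and $\kappa_t=2\|l_t\|_2$.

**Theorem 5.1.** For all delays and losses, `Anchored-Banker` ensures
$$\mathfrak R_T\le370\,\Phi_+\le370\sqrt{\log 2r(d)}\;\Phi .$$

**Remark 5.2.** The algorithm is deterministic, so the bound also holds against adaptive adversaries, and for convex losses through their subgradients. Multiplying all losses by a positive number leaves its actions unchanged.

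## 6 Application II: Delayed Scale-Free MAB

The iterate may move a great deal while a round is pending, so plain importance weighting is unsafe. We use the delay-adapted estimator of Jin et al. (2022). For a kept round $t$ arriving at $u=t+d_t$, set
$$\tilde l_t=\frac{l_{t,A_t}}{\max\{x_{t,A_t},\,x_{u,A_t}\}}\,\mathbf 1_{A_t}.$$
For every round, let $\lambda_t=\kappa_t=l_{t,A_t}$. The bias of this estimator contributes at most $c_t\|x_t-x_u\|_1$ to the regret, which is another drift term covered by Lemma 4.3. The Bregman terms in (5) pay for its variance.

**Theorem 6.1.** For all delays and all non-negative losses, `Anchored-Banker` ensures
$$\mathfrak R_T=\mathcal O\Big(\sqrt{K\textstyle\sum_tc_t^2}+\sqrt{\log K}\;\Phi_+\Big).$$
In particular, $\mathfrak R_T=\mathcal O\big(L\sqrt{KT}+L\sqrt{D\log K\log 2r(d)}\big)$.

**Remark 6.2.** The second bound improves on the $\mathcal O(L\sqrt{K(T+D)\log(T+D)})$ guarantee of Huang et al. (2023) for this problem. Its delay term exceeds the known-range worst-case rate by the factor $\sqrt{\log 2r(d)}$.

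**Remark 6.3.** The first bound can be much stronger. Let $T=m^3$ and $c_t=1$. Give every $m$-th round delay $m^2$, truncated at the horizon, and give the other rounds no delay. Then $r(d)\le2$, and each slow interval meets at most $2m+1$ slow intervals. Applying Lemma 2.3(3) separately to the fast and slow rounds gives $\Phi\le\sqrt T+\sqrt{3T}$. Our regret is therefore $\mathcal O(\sqrt T)$ on the ball and $\mathcal O(\sqrt{KT})$ for MABs. In contrast, $\sqrt D$, $\sqrt\Lambda$ and $\min_S\big(|S|+\sqrt{\sum_{t\notin S}d_t}\big)$ all have order $T^{2/3}$.

## 7 A Matching Lower Bound for Every Delay Sequence

**Theorem 7.1.** In both problems, every delay sequence satisfies $\Gamma(d)\ge\frac1{50}\sqrt{\log 2r(d)}$.

We sketch the idea. A sequence of large rank contains a deep $k$-ary tree of intervals, with $k$ of order $\log r(d)$. The $m$ leaves receive independent random signs. On each of the lowest $2^{k-1}$ internal levels, a node receives a large loss only if the walks below its $k$ children all moved in the same direction. The loss points in that direction.

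The agent must act at a node before it sees anything below that node, so it gains nothing on average. Large losses are rare enough that the expectation of $\Phi$ stays $\mathcal O(\sqrt m)$. Yet each of them reinforces a deviation of about $\sqrt k$ standard deviations, so the best fixed action gains $\Omega(\sqrt{km})$.

## 8 Conclusion and Future Directions

Delays and unknown scales interact in the minimax regret itself, and the rank measures this interaction for every delay sequence. Two questions remain open. We have not determined how the price for MABs depends jointly on $K$ and $d$. It would also be interesting to adapt the anchors to self-concordant barriers, and so to linear bandits.

# Supplementary Materials

## A More Discussions

### A.1 Computational Cost

Each round of Algorithm 1 solves one convex problem. Evaluating $G_u$ and its gradient requires a one-dimensional monotone root search involving $\mathcal O(\log^3T)$ anchors. The horizon is used only to cap the number of ranks.

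### A.2 Why the Bandit Losses Are Non-Negative

Theorem 6.1 cannot hold for signed losses, even without delays. The reason is the familiar device of hiding rare large gains (see Hadiji and Stoltz, 2023).

Let $K=2$ and $d=0$. Suppose $\mathfrak R_T\le\gamma\|c\|_2$ for all signed losses, where $\gamma\ge1$. On $l_t\equiv(0,1)$, arm 2 is pulled at most $\gamma\sqrt T$ times in expectation. Hence there is a set of $m=\lfloor\sqrt T/(2\gamma)\rfloor$ rounds on which, with probability at least $1/2$, it is never pulled.

Change $l_{t,2}$ to $-T$ on this set. The regret becomes at least $mT/2-T$. If $m\ge4$, this is at least $mT/4$, while $\|c\|_2\le2T\sqrt m$. So $m\le64\gamma^2$ in all cases, which gives $\gamma=\Omega(T^{1/6})$.

Both $L^2$ and $\sum_tl_{t,A_t}^2$ are at most $\|c\|_2^2$. The example therefore also rules out, for signed losses, the small-loss bound stated in Theorem 6.3 of Huang et al. (2023). We do not use that theorem.

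## B Technical Details for Sections 2 and 3

### B.1 Proof of Lemma 2.3

Monotonicity and subadditivity follow from the definition. For (1), take $p$ to be the point mass at $u$. For (2), take $p_u\propto(\sum_{t:\,t+d_t=u}c_t)^2$ and use $p(I_t)\ge p_{t+d_t}$.

For (3), fix $p$ and discard the rounds with $p(I_t)=0$. The functions $\phi_t=\mathbb 1_{I_t}/\sqrt{p(I_t)}$ are unit vectors in $L^2(p)$, and are orthogonal when their intervals are disjoint. Hence
$$\sum_tc_t\sqrt{p(I_t)}=\Big\langle\sum_tc_t\phi_t,\ 1\Big\rangle\le\Big\|\sum_tc_t\phi_t\Big\|\le\sqrt\Lambda .$$
Exactly $T+2D$ ordered pairs of intervals intersect. ∎

### B.2 Proof of Corollary 2.5

If $I_t$ contains two disjoint intervals, the earlier one starts after $t$ and ends before $t+d_t$. So in-order feedback has rank 1.

Both subintervals start after $t$, so induction gives $|I_t|\ge2^{r_t}-1$. That is,
$$r_t\le\log(d_t+2).\tag{7}$$
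Also, when a leaf of the tree rooted at $I_t$ is played, its $r_t-1$ ancestors are all pending.

Both bounds are attained. List the nodes of a complete binary tree with $r$ levels in preorder, and let $I_t$ be the subtree of node $t$. This sequence has rank $r$, maximum delay $2^r-2$, and at most $r-1$ earlier rounds pending. Now apply Theorem 2.4. ∎

### B.3 Unpredictable Losses

Both of our lower bounds use the following observation.

**Lemma B.1.** Let $g_1,\dots,g_T$ be bounded random reals with $\mathbb E[g_t\mid g_s:s+d_s<t]=0$. On the ball, set $l_t=g_t\mathbf 1_1$. For MABs, set $l_{t,1}=(|g_t|+g_t)/2$ and $l_{t,i}=(|g_t|-g_t)/2$ for $i\ge2$. Then round $t$ has scale $|g_t|$. Averaged over $g$, the regret of any algorithm is $\mathbb E|\sum_tg_t|$ on the ball and $\frac12\mathbb E|\sum_tg_t|$ for MABs.

*Proof.* The action of round $t$ depends only on internal randomness and on the $g_s$ with $s+d_s<t$. Its expected loss is therefore $0$ on the ball and $\mathbb E|g_t|/2$ for MABs. The best fixed action has total loss $-|\sum_tg_t|$ and $\frac12\sum_t|g_t|-\frac12|\sum_tg_t|$, respectively. ∎

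### B.4 Proof of Proposition 3.1

Ignore the rounds with $c_t=0$, and let $p$ attain $\Phi$. Every remaining round has $p(I_t)>0$. Otherwise, mixing in a fraction $\epsilon$ of the uniform distribution would gain order $\sqrt\epsilon$ and lose only $\mathcal O(\epsilon)$.

**Upper bounds.** Let $\sigma_t=c_t/\sqrt{p(I_t)}$. The derivative of the objective at $p$ towards the point mass at $u$ is $\frac12(\sum_{t:\,u\in I_t}\sigma_t-\Phi)$, and it is non-positive. Thus
$$\max_u\sum_{t:\,u\in I_t}\sigma_t\le\Phi,\qquad\sum_t\frac{c_t^2}{\sigma_t}=\Phi .$$

For MABs with the $\frac12$-Tsallis regularizer, Huang et al. (2023, Appendix C) show that $D_\Psi(y,x_0)\le2\sqrt K$ and $\mathbb E[\text{cost}_t]\le\sqrt Kc_t^2/\sigma_t$. Then (1) gives $3\sqrt K\Phi$.

On the ball, start with $\Phi$ units of savings at the origin. Round $t$ withdraws any $\sigma_t$ available units and plays their mean $x_t$. When its feedback arrives, it returns them at the projection $z_t$ of $x_t-l_t/\sigma_t$ onto the ball. The savings never run out, and
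$$\langle l_t,x_t-y\rangle\le\frac{\sigma_t}2\big(\|y-x_t\|^2-\|y-z_t\|^2\big)+\frac{c_t^2}{2\sigma_t}.$$
By Jensen's inequality, moving units to their mean does not increase their total squared distance to $y$. Summing over $t$ gives regret at most $\Phi/2+\Phi/2$.

**Lower bounds.** Let $\xi_u\sim\mathcal N(0,p_u)$ be independent, $Z=\sum_u\xi_u$, and $g_t=c_t\operatorname{sign}(\sum_{u\in I_t}\xi_u)$. Lemma B.1 applies, because rounds that arrive before $t$ have intervals disjoint from $I_t$. Centered jointly Gaussian variables with correlation $\alpha$ have signs with correlation $\frac2\pi\arcsin\alpha$. Hence
$$\mathbb E\Big|\sum_tg_t\Big|\ge\sum_t\mathbb E[g_t\operatorname{sign}Z]=\frac2\pi\sum_tc_t\arcsin\sqrt{p(I_t)}\ge\frac2\pi\Phi.\qquad∎$$

## C Technical Details for `Anchored-Banker`

### C.1 Proof of Lemma 4.1

The bounds on the range of $\Psi$ are immediate. On the ball, $\nabla^2Q=2I$, $\nabla Q\nabla Q^\top\preceq4Q\,I$ and $\nabla^2\Psi=128I$.

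On the simplex, $Q\ge\|x-a\|_1^2$ follows from Cauchy–Schwarz and $\sum_i(x_i+a_i)=2$. The Hessian of $Q$ is diagonal, and
$$\partial_i^2Q=\frac{16a_i^2}{(x_i+a_i)^3}\le\frac{16}{x_i},\qquad|\partial_iQ|=\frac{2|x_i-a_i|(x_i+3a_i)}{(x_i+a_i)^2}\le\frac{6|x_i-a_i|}{x_i+a_i}.$$
Hence $\sum_ix_i(\partial_iQ)^2\le18Q$. By Cauchy–Schwarz, $\nabla Q\nabla Q^\top\preceq18Q\operatorname{diag}(1/x_i)$. Finally, $\nabla^2\Psi\succeq576\operatorname{diag}(1/x_i)$ and $576=32\cdot18$. ∎

### C.2 Convexity of the Update

**Lemma C.1.** Take finitely many anchors, located at points of $X^\circ$, with ages $\theta_j>0$ and $\sum_j2^{-q_j}\le2$. Let
$$F(x,s)=s+\sum_jf_j(x,\theta_j+s),\qquad G(x)=\min_{s\ge0}F(x,s).$$

1. The minimizer $s(x)$ is unique. It is the least $s\ge0$ with $\sum_j\rho_j(x,\theta_j+s)^{q_j+1}\le1$.
2. $G$ is Lipschitz and differentiable on $X$, with $\nabla G(x)=\nabla_xF(x,s(x))$.
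3. $\frac12\Psi-G$ is convex on $X$.

*Proof.* (1) We have $\partial_\theta f_j=-\rho_j^{q_j+1}$, so $\partial_sF=1-\sum_j\rho_j^{q_j+1}$. As a function of $s$, this is either identically 1 or strictly increasing with limit 1.

(2) Each $Q(\cdot,x_{a_j})$ is smooth and non-negative on a compact neighbourhood of $X$. There, $F$ is twice continuously differentiable in $x$, and $s(x)$ is bounded. Thus $G$ is a minimum of uniformly Lipschitz functions. Since the minimizer is unique, Danskin's theorem gives the gradient.

(3) Drop the index $j$. Using Lemma 4.1 and $Q=q\theta\rho$, on $X^\circ$ we have
$$\nabla^2_xf=\frac{q+1}{q^2}\Big(\rho^q\,\nabla^2Q+\frac{\rho^{q-1}}\theta\nabla Q\nabla Q^\top\Big)\preceq\frac{(q+1)^2}{32q^2}\rho^q\,\nabla^2\Psi\preceq\frac{\rho^q}8\nabla^2\Psi .$$
Considering the cases $\rho\le\frac12$ and $\rho>\frac12$ shows that $\rho^q\le2^{-q}+2\rho^{q+1}$. At $s=s(x)$ we therefore have $\sum_j\rho_j^{q_j}\le4$, and so
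$$\nabla_x^2F(x,s(x))\preceq\tfrac12\nabla^2\Psi(x).$$
Consequently, at every $x\in X^\circ$, the continuous function $\frac12\Psi-G$ is touched from below by $\frac12\Psi-F(\cdot,s(x))$, whose Hessian at $x$ is positive semidefinite.

Suppose $\frac12\Psi-G$ exceeded its chord somewhere on a segment in $X^\circ$, parametrized by $\alpha\in[0,1]$. Subtract the chord and add $\epsilon\alpha(\alpha-1)$, for a small $\epsilon>0$. The result has an interior maximum. At that point, the touching function has second derivative at most $-2\epsilon$ along the segment, a contradiction. So $\frac12\Psi-G$ is convex on $X^\circ$, and on $X$ by continuity. ∎

In particular, (4) has a unique solution. It lies in $X^\circ$, because $G_u$ is Lipschitz and the MAB regularizer has infinite slope at the boundary of the simplex. By induction, all anchors lie in $X^\circ$.

### C.3 Proof of Theorem 4.2

Since $\theta_{u,j}+s_u=\tau_{u+1}-\tau_{a_j}$, Lemma C.1(1) gives $\rho_j(x_{u+1},\tau_{u+1}-\tau_{a_j})\le1$. Together with Lemma 4.1, this proves (6).

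Let $P_u=\langle H_u,\cdot\rangle/B+\Psi-G_u$, with $P_0=\Psi$, $H_0=0$, $G_0=0$ and $s_0=0$. Then $x_{u+1}$ minimizes $P_u$ for all $u\ge0$. We claim that, for all $x\in X$,
$$\frac{\langle H_u,x\rangle}B+\Psi(x)-G_{u+1}(x)\ge P_u(x_{u+1})+s_u+\tfrac12D_\Psi(x,x_{u+1}).\tag{8}$$

Let $G^+$ be the function of Lemma C.1 for the anchors $\mathcal A_u\cup\mathcal A_{u+1}$. Give those in $\mathcal A_u$ the ages $\theta_{u,j}+s_u$, and give the new ones the age $\varepsilon_{u+1}$. The lemma applies by (2). We have $G^+\ge G_{u+1}$, because $G_{u+1}$ uses a subset of these anchors with ages that are no smaller.

The new anchors sit at $x_{u+1}$, where their $\rho_j$, $f_j$ and $\nabla f_j$ vanish. By Lemma C.1(1), the minimum defining $G^+(x_{u+1})$ is attained at $s=0$. Hence
$$G^+(x_{u+1})=G_u(x_{u+1})-s_u,\qquad\nabla G^+(x_{u+1})=\nabla G_u(x_{u+1}).$$
Let $P^+=\langle H_u,\cdot\rangle/B+\Psi-G^+$. Since $P^+-\frac12\Psi$ is convex,
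$$P^+(x)\ge P_u(x_{u+1})+s_u+\langle\nabla P_u(x_{u+1}),x-x_{u+1}\rangle+\tfrac12D_\Psi(x,x_{u+1}).$$
The inner product is non-negative by the optimality of $x_{u+1}$. This proves (8).

Apply (8) with index $u-1$ at $x=x_{u+1}$:
$$P_u(x_{u+1})\ge P_{u-1}(x_u)+\frac{\langle h_u,x_{u+1}\rangle}B+s_{u-1}+\tfrac12D_\Psi(x_{u+1},x_u).$$
Apply it with index $v$ at $x=y$, and use $G_{v+1}\ge0$:
$$\frac{\langle H_v,y\rangle}B+\Psi(y)\ge P_v(x_{v+1})+s_v .$$
Sum the first inequality over $u\le v$ and add the second. Since $\Psi(y)-\Psi(x_1)\le C$, we obtain (5). ∎

### C.4 Proof of Lemma 4.3

**Validity.** Since $E/w<2r^2$, each grid has at most $2r^2$ rounds. There are at most three grids per rank, so
$$\sum_{j\in\mathcal A_u}2^{-q_j}\le\sum_{r\ge1}\frac{6r^2}{16r^4}<1 .$$
During an epoch, $w$ is a non-decreasing power of two, so existing cells can only merge. The earliest round of a merged cell was already the earliest round of its previous cell. Thus only the current round can enter a grid, and the grid of a finished epoch never changes. This proves (2).

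**One round.** Define a measure on $[v]$ by
$$\mu_u=\tau_{u+1}-\tau_u+\sum_r\ \sum_{\text{finished }r\text{-epochs }[b,u]}\frac{\tau_u-\tau_b}{r^2}.$$
For each $r$ the epochs are disjoint. The total mass is therefore at most $(1+\pi^2/6)\tau_{v+1}\le3\tau_{v+1}$.

Fix $t$ with $t+d_t\le v$, and let $r=r_t$. By (7), this is one of the ranks the algorithm maintains. Let $[b,e]$ be the $r$-epoch containing $t$. It ends no later than the arrival of round $t$, so $e\in I_t$.

The interval $I_t$ cannot contain the next two $r$-epochs as finished epochs. Each would contain an interval of rank $r$, which would force $r_t>r$. So the final grid of $[b,e]$ remains in use through round $t+d_t$.

This grid has a round $a\le t$ with $\tau_t-\tau_a\le(\tau_e-\tau_b)/r^2$. By (2), the anchor $(a,r)$ belongs to $\mathcal A_u$ for all $a\le u\le t+d_t$. Since $e\in I_t$, we also have $\tau_{t+d_t+1}-\tau_a\le\mu(I_t)$. Therefore (6) gives
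$$\|x_t-x_{t'}\|\le\|x_t-x_a\|+\|x_{t'}-x_a\|\le4\sqrt{\mu(I_t)\log 2r_t}.$$

**Summation.** By the definition of $\Phi_+$ and the AM–GM inequality,
$$\sum_{t:\,t+d_t\le v}c_t\|x_t-x_{t'}\|\le4\Phi_+\sqrt{3\tau_{v+1}}\le B\tau_{v+1}+\frac{12\Phi_+^2}B .$$
Finally, $\tau_{v+1}\le1+\sum_{u\le v}s_u$. ∎

The lemma also applies to the kept rounds of any phase of Algorithm 1. Indeed, $r_t$ depends only on the rounds inside $I_t$, and discarding rounds cannot increase $\Phi_+$.

### C.5 Proof of Lemma 4.4

Let the budgets be $0=B_0<B_1<\dots<B_m$, where the last phase may be empty. The restart rule gives $B_{i+1}>2B_i$.

By (5), the rounds that arrive in phase $i$ contribute at most $CB_i+\Delta_i$ to the left-hand side, where $\Delta_i$ is the final deficit of that phase. For $i=0$ this holds because every round is skipped. We have $\Delta_i=CB_{i+1}$ for $i<m$, and $\Delta_m\le2CB_m$. The total is thus at most $6CB_m$, and we may assume $m\ge1$.

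By Lemma 2.3(1), the deficit grows by at most $2\Phi$ in one round. Hence $CB_m\le2CB_{m-1}+2\Phi$.

If $B=B_{m-1}$ is positive, the restart rule and the hypothesis give $2CB<B+V/B+M$. Since $C\ge1$, this implies $(CB)^2\le CV+M\cdot CB$. So $CB_{m-1}\le\sqrt{CV}+M$, which also holds if $B_{m-1}=0$. Combining the three bounds proves the lemma. ∎

## D Technical Details for the Applications

In a phase with $B>0$, every skipped round's interval contains the first round of that phase. By Lemma 2.3(1), the scales of these rounds sum to at most $\Phi$.

### D.1 Proof of Theorem 5.1

The per-round hypotheses of Lemma 4.4 hold because the ball has diameter 2. A kept round adds at most $c_t\|x_t-x_{t+d_t+1}\|$ to $\Delta$. By Lemma 4.3,
$$\Delta\le B+\frac{12\Phi_+^2}B+2\Phi .$$
The regret of a skipped round is at most $\kappa_t$. Lemma 4.4 and $\Phi\le\Phi_+$ now give $\mathfrak R_T\le12(\sqrt{768}+3)\Phi_+\le370\,\Phi_+$. ∎

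### D.2 Proof of Theorem 6.1

Generate $A_t$ from $x_t$ using an independent uniform variable $U_t$, and let $\mathcal F_u=\sigma(U_t:t+d_t<u)$. The updates do not use $U_t$ until its feedback arrives. So $x_1,\dots,x_u$ are $\mathcal F_u$-measurable, as is the decision to keep a round arriving at $u$. Given $\mathcal F_u$, the arms of the rounds arriving at $u$ are independent, with laws $x_t$.

**Reduction to Lemma 4.4.** For a kept round $t$ arriving at $u$,
$$\mathbb E[\tilde l_{t,i}\mid\mathcal F_u]\le l_{t,i},\qquad\mathbb E[\tilde l_{t,i}^2\mid\mathcal F_u]\le\frac{c_t^2}{x_{u,i}}.\tag{9}$$
The first inequality also holds for skipped rounds, since losses are non-negative. Thus $\mathfrak R_T$ is at most the expectation of the left-hand side of Lemma 4.4, with $y$ the best arm. The per-round hypotheses of that lemma hold because $\tilde l_t\ge0$.

For a kept round, write
$$\lambda_t-\langle\tilde l_t,x_{u+1}\rangle=\beta_t+\langle\tilde l_t,x_u-x_{u+1}\rangle,\qquad\beta_t=l_{t,A_t}\Big(1-\frac{x_{u,A_t}}{x_{t,A_t}}\Big)_+\in[0,c_t].$$

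**Bound for the bias terms.** The conditional mean of $\beta_t$ is
$$\bar\beta_t=\sum_il_{t,i}(x_{t,i}-x_{u,i})_+\le c_t\|x_t-x_u\|_1 .$$
Let $Z_u$ be the sum of $\beta_t-\bar\beta_t$ over the kept rounds of all phases with $t+d_t\le u$. Let $Z^*=\max_u|Z_u|$. The process $Z_u$ is a martingale with $\mathbb EZ_T^2\le\frac14\sum_tc_t^2$. Doob's inequality and Lemma 2.3(2) give $\mathbb EZ^*\le\Phi$. Within any phase, the running sum of $\beta_t-\bar\beta_t$ is at most $2Z^*$.

**Bound for the stability terms.** Write $\Psi(x)=\sum_i\psi(x_i)$. The function $\psi''$ is decreasing, and
$$\frac1{\psi''(z)}\le\min\Big\{\frac{\sqrt K}{\ln K}z^{3/2},\ \frac z{576}\Big\}.\tag{10}$$
Since $h_u\ge0$, only coordinates that decrease contribute positively to $\langle h_u,x_u-x_{u+1}\rangle$. If coordinate $i$ decreases by $\delta$, its Bregman term is at least $\psi''(x_{u,i})\delta^2/2$. Maximizing over $\delta$ gives
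$$\langle h_u,x_u-x_{u+1}\rangle-\frac B2D_\Psi(x_{u+1},x_u)\le\frac{W_u}B,\qquad W_u\triangleq\sum_i\frac{h_{u,i}^2}{\psi''(x_{u,i})}.$$
By (9) and conditional independence,
$$\mathbb E[h_{u,i}^2\mid\mathcal F_u]\le\sum_{t:\,t+d_t=u}\frac{c_t^2}{x_{u,i}}+\Big(\sum_{t:\,t+d_t=u}c_t\Big)^2 .$$
Apply the first bound in (10) to the first term, and the second bound to the second term. Let $W=\sum_uW_u$, summed over all phases with $B>0$. Using $\sum_i\sqrt{x_{u,i}}\le\sqrt K$ and Lemma 2.3(2),
$$\mathbb EW\le\frac K{\ln K}\sum_tc_t^2+\Phi^2 .$$

**Putting the bounds together.** By Lemma 4.3 with $t'=t+d_t$, every sample path satisfies
$$\Delta\le B+\frac{12\Phi_+^2+W}B+\Phi+2Z^*$$
in every phase with $B>0$. Lemma 4.4 and Jensen's inequality give
$$\mathfrak R_T\le12\sqrt{580\Big(13\,\Phi_+^2\ln K+K\sum_tc_t^2\Big)}+48\,\Phi ,$$
which is the first claim.

For the second, apply Lemma 2.3(3) to the scales $c_t\sqrt{\log 2r_t}$. By (7), $\log 2r_t\le1+d_t$, so the diagonal terms sum to at most $L^2(T+D)$. The other terms sum to at most $2L^2D\log 2r(d)$. ∎

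## E Technical Details for the Lower Bound

We prove Theorem 7.1. If $r(d)<16$, put a random sign on one round and zero on the others. Then $\Phi=1$, and Lemma B.1 gives $\Gamma(d)\ge\frac12$, which suffices.

Otherwise, let $k\ge2$ be the largest power of two with $4^k\le r(d)$. Then $\log r(d)<4k$, so $\log 2r(d)\le5k$. Set $J=2^{k-1}$.

### E.1 The Construction

Since $2J\log k+1\le4^k$, the intervals contain a complete binary tree with $2J\log k+1$ levels. Keeping every $(\log k)$-th level gives a complete $k$-ary tree of height $2J$, with $m=k^{2J}$ leaves. We identify its nodes with their rounds. Two nodes either have nested intervals, or have disjoint intervals and disjoint sets of leaves.

Give the leaves independent uniform signs $g_v\in\{\pm1\}$. For any node $v$, let $S_v$ be the sum of the signs of the leaves in its subtree. Let $\operatorname{sgn}(v)$ be the sign of $S_v$, or the sign of its first leaf if $S_v=0$. For a node of height $1\le j\le J$, set
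$$g_v=\begin{cases}\eta\,k^{j/2}&\text{if all children }w\text{ of }v\text{ have the same sign }\operatorname{sgn}(w)=\eta,\\0&\text{otherwise.}\end{cases}$$
All other rounds have $g=0$.

Each $g_v$ is an odd function of the leaves in its subtree, so it has mean zero. Nodes whose feedback arrives before $v$ is played depend on other leaves. Hence Lemma B.1 applies.

### E.2 The Benchmark Is Small

Define $N_v=|g_v|+M_v$, where $M_v=\big(\sum_{w\text{ child of }v}N_w^2\big)^{1/2}$ and $M_v=0$ for leaves. The children of $v$ have disjoint intervals inside $I_v$. Induction and Cauchy–Schwarz then give, for every $p$,
$$\sum_{w\text{ in the subtree of }v}|g_w|\sqrt{p(I_w)}\le N_v\sqrt{p(I_v)}.$$
Thus $\Phi\le N_{\rm root}$.

Flipping all leaves in the subtree of $w$ changes $\operatorname{sgn}(w)$ and preserves $|S_w|$ and $N_w$. So the signs of the children of $v$ are uniform, mutually independent, and independent of their values $|S_w|$ and $N_w$. For $v$ of height $1\le j\le J$, the event $g_v\ne0$ therefore has probability $1/J$ and is independent of these values. Hence
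$$\mathbb EN_v^2=\mathbb EM_v^2+\frac{k^j+2k^{j/2}\,\mathbb EM_v}J\le\mathbb EM_v^2+\frac{2k^j+\mathbb EM_v^2}J .$$

Let $a_j=\mathbb EN_v^2/k^j$ for a node of height $j$. Then $a_0=1$, and $a_j+2\le(1+1/J)(a_{j-1}+2)$ for $j\le J$. For $j>J$ we have $a_j=a_{j-1}$. So $a_{2J}\le3e-2<6.25$, and
$$\mathbb E\,\Phi\le2.5\sqrt m.\tag{11}$$

### E.3 The Regret Is Large

Let $v$ have height $1\le j\le J$, and let $w$ be one of its children. By Hölder's inequality,
$$\mathbb E|S_w|\ge\frac{(\mathbb ES_w^2)^{3/2}}{(\mathbb ES_w^4)^{1/2}}\ge\sqrt{k^{j-1}/3}.$$
When $g_v\ne0$, we have $g_vS_v=k^{j/2}\sum_w|S_w|$. The independence established above gives
$$\mathbb E[g_vS_v]\ge\frac{k^j}J\sqrt{k/3}.$$
There are $m/k^j$ nodes of height $j$. Summing over the $J$ heights yields $\sum_v\mathbb E[g_vS_v]\ge m\sqrt{k/3}$.

Let $S=S_{\rm root}$. For any node $v$ of height at most $J$, including a leaf, we have $|S_v|\le k^J=\sqrt m$ and $g_vS_v\ge0$. Also, $S-S_v$ is a sum of at most $m$ uniform signs, independent of the subtree of $v$. Its sine term has mean zero, and
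$$\mathbb E\cos\frac{S-S_v}{\sqrt m}\ge\Big(1-\frac1{2m}\Big)^m\ge\frac12 .$$
Since $\sin z\ge0.84z$ on $[0,1]$, it follows that
$$\mathbb E\Big[g_v\sin\frac S{\sqrt m}\Big]=\mathbb E\Big[g_v\sin\frac{S_v}{\sqrt m}\Big]\,\mathbb E\cos\frac{S-S_v}{\sqrt m}\ge0.42\,\frac{\mathbb E[g_vS_v]}{\sqrt m}.$$
Summing over $v$ gives
$$\mathbb E\Big|\sum_vg_v\Big|\ge\sum_v\mathbb E\Big[g_v\sin\frac S{\sqrt m}\Big]\ge0.24\sqrt{km}.\tag{12}$$

Suppose an algorithm satisfies $\mathfrak R_T\le\gamma\,\Phi$ on every loss sequence. Average this inequality over the construction. In both problems, Lemma B.1, (11) and (12) give $0.12\sqrt{km}\le2.5\,\gamma\sqrt m$. Therefore
$$\gamma\ge\frac{\sqrt k}{21}\ge\frac1{50}\sqrt{\log 2r(d)}.\qquad∎$$
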